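# Mapping Kernels for Cyclically Ordered and Unordered Trees from a Single Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirata, Kuboyama and Yoshino stated time bounds for the top-down, LCA-preserving segmental, LCA-preserving, accordant and isolated-subtree mapping kernels between cyclically ordered trees and between unordered trees. We give a short, self-contained proof of all these bounds from one decomposition and one system of four recurrences. A mapping between cyclically ordered trees here means one that becomes an ordered mapping after an allowed reordering of the children of each node. With unit-cost arithmetic, we obtain $O(nm)$ time for ordered and biordered trees, $O(nmd)$ time for cyclic-ordered and cyclic-biordered trees, and $O(nm2^d)$ time for unordered trees. Here $n$ and $m$ are the sizes of the trees and $d$ is the smaller of their degrees. The last two bounds improve the stated $O(nmdD)$ and $O(nmD^D)$, where $D$ is the larger degree. Our recurrences count each mapping once, which the original ones do not.

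## 1 Introduction

A *mapping kernel* [7] compares two rooted labeled trees by summing a weight over a class of node correspondences. The usual classes are restrictions of the *Tai mappings* [8]. Five of them concern us: *top-down* [5], *LCA-preserving segmental* [10], *LCA-preserving* [14], *accordant* [2] and *isolated-subtree* [12, 13] mappings. For ordered trees, Kuboyama [2] gave recurrences that yield the five kernels in $O(nm)$ time (see also [3]).

Between ordered and unordered trees lie the *cyclically ordered trees* of Yoshino and Hirata [11], in which a list of siblings may be reversed, rotated, or both. The main result of Hirata, Kuboyama and Yoshino [1, Theorems 2 and 3] is that the five kernels can be computed in

- $O(nm)$ time for biordered trees,
- $O(nmdD)$ time for cyclic-ordered and cyclic-biordered trees, and
- $O(nmD^D)$ time for unordered trees.

Their method sums Kuboyama's forest recurrences over reorderings of the children, and refers to the ordered case for correctness. However, a mapping that fits several reorderings is then counted several times.

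In this paper, we split a mapping at the least common ancestors of its nodes. The split is unique and does not involve sibling orders. It reduces all five kernels to one problem on matrices: sum the weights of the matchings between two lists of children. Only this problem depends on the kind of tree, and a few lines solve it in each case. With unit-cost arithmetic, the resulting times are $O(nm)$, $O(nmd)$ and $O(nm2^d)$, which imply the three bounds above. No forest recurrences are needed, and the ordered case is proved along the way.

Throughout, the reorderings apply to whole child subtrees, as they do in the recurrences of [1]. Section 4.3 compares this with the wording of the definition in [1] and gives an example of the multiple counting. The separate #P-completeness results of [1] are not treated here.

Several ingredients are borrowed. Reducing a restricted mapping to a matching of child subtrees is the idea behind the edit distance algorithms of Selkow [5], Zhang [12, 13] and Zhang, Wang and Shasha [14]. Our decomposition is a version of theirs in which the cases are disjoint, as counting requires. The table for increasing matchings is the familiar one for subsequence kernels [6]. Rotating only one of two cyclic sequences is standard in string comparison [4], and the table over subsets in Section 4.2 is folklore. All of these are proved below in the form we use.

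## 2 Preliminaries

Let $T_1$ and $T_2$ be rooted labeled trees with $n$ and $m$ nodes, in which the children of each node are listed from left to right. For a node $u$, we write $l(u)$ for its label, $par(u)$ for its parent, $ch(u)$ for its set of children and $T[u]$ for the subtree rooted at $u$. We write $u<v$ if $v$ is a proper ancestor of $u$, and $u\sqcup v$ for the least common ancestor.

The *degree* of a tree is the largest number of children of a node. Let $d$ and $D$ be the smaller and the larger of the degrees of $T_1$ and $T_2$. In time bounds, a degree $0$ is read as $1$.

**Definition 1 (Allowed orders [1, 11]).** For $\pi\in\{o,b,c,cb,u\}$, the *allowed orders* of a list of children are:

1. for $\pi=o$ (*ordered*), the given order;
2. for $\pi=b$ (*biordered*), the given order and its reverse;
3. for $\pi=c$ (*cyclic-ordered*), its rotations;
4. for $\pi=cb$ (*cyclic-biordered*), its rotations and their reverses;
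5. for $\pi=u$ (*unordered*), all orders.

Once an order is chosen at every node, one of any two incomparable nodes is *to the left* of the other. This is decided by the order at their least common ancestor.

A *pair* is an element $p=(p_1,p_2)$ of $V(T_1)\times V(T_2)$, and $\rho$ is the pair of roots. We apply $\le$, $\sqcup$ and $par$ to pairs coordinatewise, and put $ch(p)=ch(p_1)\times ch(p_2)$. We write $p\ll q$ if $p_1<q_1$ and $p_2<q_2$. The *apex* of a nonempty set $M$ of pairs is $\bigsqcup_{p\in M}p$. It need not belong to $M$.

## 3 Mapping

Fix $\pi$ from now on.

**Definition 2 (Mapping).** A set $M$ of pairs is a *mapping* if the following hold.

1. For all $p,q\in M$, $p_1\le q_1\iff p_2\le q_2$. In particular, $M$ is one-to-one.
2. Allowed orders can be chosen at all nodes of both trees so that, for all $p,q\in M$, $p_1$ is to the left of $q_1$ iff $p_2$ is to the left of $q_2$.

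**Definition 3 (Variations).** A mapping $M$ is an *$\mathtt A$-mapping* if it satisfies the corresponding condition below, for all $p,q,r\in M$.

- $\mathrm{Top}$ (top-down): if $p\ne\rho$, then $par(p)$ exists and belongs to $M$.
- $\mathrm{LcaSg}$ (LCA-preserving segmental): $M$ is top-down between $T_1[z_1]$ and $T_2[z_2]$ for some pair $z$.
- $\mathrm{Lca}$ (LCA-preserving): $p\sqcup q\in M$.
- $\mathrm{Acc}$ (accordant): $(p\sqcup q)_1=(p\sqcup r)_1\iff(p\sqcup q)_2=(p\sqcup r)_2$.
- $\mathrm{Ilst}$ (isolated-subtree): $r_1<(p\sqcup q)_1\iff r_2<(p\sqcup q)_2$.

In a nonempty $\mathrm{LcaSg}$-mapping, repeatedly taking parents leads from any member to $z$. So $z$ belongs to the mapping and is its apex. The nonempty $\mathrm{Top}$-mappings are therefore the $\mathrm{LcaSg}$-mappings with apex $\rho$, and need no separate treatment.

A *matching at $z$* is a set $X\subseteq ch(z)$ in which no two members share a coordinate. It is *admissible* if it is a mapping. A *fork at $z$* is a union
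$$N=\bigcup_{x\in X}N_x,$$
where $X$ is a matching at $z$ and each *piece* $N_x$ is a nonempty set of pairs $\le x$. Given $z$, the set $N$ determines $X$ and the pieces. The empty set is the fork with no pieces.

For $p,q\ll z$, the inequality $(p\sqcup q)_i<z_i$ says that $p_i$ and $q_i$ lie under the same child of $z_i$. Hence a set $N$ of pairs $\ll z$ is a fork at $z$ iff
$$(p\sqcup q)_1<z_1\iff(p\sqcup q)_2<z_2\qquad\text{for all }p,q\in N.\tag{F}$$

**Lemma 1.** *A fork at $z$ is a mapping iff its matching is admissible and its pieces are mappings. It satisfies the condition $\mathrm{Acc}$ (resp., $\mathrm{Ilst}$) iff every piece does.*

*Proof.* Pairs from different pieces are incomparable in both coordinates, and their left-right relation depends only on the orders at $z_1$ and $z_2$. Within $N_x$, it depends only on the orders inside $T_1[x_1]$ and $T_2[x_2]$. These orders belong to disjoint sets of nodes and can be chosen independently. This proves the first claim.

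Now let $p,q,r$ not all lie in one piece. We have $p\sqcup q=z$ if $p$ and $q$ lie in different pieces, and $p\sqcup q\le x$ if both lie in $N_x$. So $(p\sqcup q)_i=(p\sqcup r)_i$ iff neither $q$ nor $r$ lies in the piece of $p$. Likewise, $r_i<(p\sqcup q)_i$ iff $p$ and $q$ lie in different pieces. Neither criterion depends on $i$, so such a triple violates neither condition. $\square$

Fix $\mathtt A\in\{\mathrm{LcaSg},\mathrm{Lca},\mathrm{Acc},\mathrm{Ilst}\}$. Call a fork *good* if its matching is admissible and each piece $N_x$ is an $\mathtt A$-mapping. For $\mathtt A=\mathrm{LcaSg}$, we also require that $N_x$ has apex $x$.

**Lemma 2 (Decomposition).** *The $\mathtt A$-mappings with apex $z$ are as follows.*

1. *Those not containing $z$ are the good forks at $z$ with at least two pieces if $\mathtt A\in\{\mathrm{Acc},\mathrm{Ilst}\}$. For the other two classes there are none.*
2. *Those containing $z$ are the sets $\{z\}\cup N$, where $N$ is a good fork at $z$ if $\mathtt A\ne\mathrm{Ilst}$, and $N$ is any $\mathrm{Ilst}$-mapping of pairs $\ll z$ if $\mathtt A=\mathrm{Ilst}$. In both cases $N$ may be empty.*

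*Proof.* Let $M$ be a mapping with apex $z$. If $p\in M$ and $p_1=z_1$, then all $q\in M$ satisfy $q_1\le p_1$ and hence $q_2\le p_2$, so $p_2=z_2$. By symmetry, every member of $M$ other than $z$ is $\ll z$.

(1) Nonempty $\mathrm{LcaSg}$- and $\mathrm{Lca}$-mappings contain their apex. So let $\mathtt A\in\{\mathrm{Acc},\mathrm{Ilst}\}$, and let $M$ be an $\mathtt A$-mapping with apex $z\notin M$. Since $z_i$ is the *least* common ancestor, $M$ uses nodes under at least two children of $z_i$. For $p,q\in M$, we claim that $(p\sqcup q)_i<z_i$ is equivalent to each of the statements

- (a) some $r\in M$ has $r_i\not<(p\sqcup q)_i$;
- (b) some $r\in M$ has $(p\sqcup r)_i=(q\sqcup r)_i\ne(p\sqcup q)_i$.

If $(p\sqcup q)_i<z_i$, then any $r$ with $r_i$ under another child of $z_i$ witnesses both. If $(p\sqcup q)_i=z_i$, then (a) fails because $r\ll z$. Also (b) fails, because a common value of $(p\sqcup r)_i$ and $(q\sqcup r)_i$ lies between $(p\sqcup q)_i$ and $z_i$. This proves the claim.

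Under $\mathrm{Ilst}$, statement (a) does not depend on $i$. Under $\mathrm{Acc}$, statement (b) does not. Hence (F) holds, and $M$ is a fork with at least two pieces. It is good by Lemma 1. Conversely, a good fork with at least two pieces has apex $z$ and is an $\mathtt A$-mapping by Lemma 1.

(2) Let $M=\{z\}\cup N$, where all pairs of $N$ are $\ll z$. Since $z$ is above $N$ in both coordinates, $M$ is a mapping iff $N$ is. Assume that they are mappings. By Lemma 1, it remains to check the following for each class.

*$\mathrm{Ilst}$.* If $r=z$, both sides of the condition are false. If $r\ne z$ and $z\in\{p,q\}$, both are true. So $M$ satisfies the condition iff $N$ does.

*$\mathrm{Acc}$.* If $p=z$ or $q=r=z$, both sides are true. The other triples involving $z$ state exactly (F). So $M$ satisfies the condition iff $N$ is a fork whose pieces do.

*$\mathrm{Lca}$.* If $M$ is closed under $\sqcup$, then (F) holds because $p\sqcup q$ and $z$ both belong to the one-to-one set $M$. When $N$ is a fork, joins across pieces equal $z$, and joins within $N_x$ are $\le x$. So $M$ is closed iff $N$ is a fork whose pieces are closed.

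*$\mathrm{LcaSg}$.* If $M$ satisfies the condition, then taking parents leads from each $p\in N$, inside $M$, to some $x\in M\cap ch(z)$. These $x$ form a matching because $M$ is one-to-one. So $N$ is a fork in which each $N_x$ is top-down between $T_1[x_1]$ and $T_2[x_2]$. Conversely, adding $z$ to such a fork gives a top-down mapping between $T_1[z_1]$ and $T_2[z_2]$. $\square$

## 4 Mapping Kernels

Let $\sigma$ be a real-valued similarity function on labels, and write $\sigma(p)=\sigma(l(p_1),l(p_2))$. The *weight* of a mapping $M$ is $\prod_{p\in M}\sigma(p)$. The kernel $\mathcal K^\pi_{\mathtt A}(T_1,T_2)$ is the total weight of the nonempty $\mathtt A$-mappings. Including the empty mapping would add $1$. An arithmetic operation or an evaluation of $\sigma$ takes unit time.

For a table $Z$ indexed by pairs, put $Z^*(z)=\sum_{y\le z}Z(y)$. The recurrences for all five kernels and all five values of $\pi$ are:

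$$
\begin{aligned}
P(z)&=\sum_{X\text{ admissible at }z}\ \prod_{x\in X}W(x),\\[4pt]
B(z)&=\begin{cases}P(z)-1-\sum_{x\in ch(z)}W(x)&\text{if }\mathtt A\in\{\mathrm{Acc},\mathrm{Ilst}\},\\ 0&\text{otherwise},\end{cases}\\[4pt]
R(z)&=\begin{cases}\sigma(z)\bigl(1+B^*(z)+\sum_{x\in ch(z)}R^*(x)\bigr)&\text{if }\mathtt A=\mathrm{Ilst},\\ \sigma(z)P(z)&\text{otherwise},\end{cases}\\[4pt]
W(z)&=\begin{cases}R(z)&\text{if }\mathtt A\in\{\mathrm{Top},\mathrm{LcaSg}\},\\ R^*(z)+B^*(z)&\text{otherwise}.\end{cases}
\end{aligned}
$$

The empty matching contributes $1$ to $P(z)$, so no separate base case is needed.

**Theorem 1.** *The kernel $\mathcal K^\pi_{\mathtt A}(T_1,T_2)$ equals $R(\rho)$ for $\mathtt A=\mathrm{Top}$, and $R^*(\rho)+B^*(\rho)$ for the other four classes. If each $P(z)$ with $ch(z)\neq\emptyset$ can be computed from the values $W(x)$, $x\in ch(z)$, in $O(f\cdot|ch(z)|)$ time, where $f\ge1$, then the kernel can be computed in $O(nmf)$ time.*

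*Proof.* The tables for $\mathrm{Top}$ are those for $\mathrm{LcaSg}$, so let $\mathtt A\neq\mathrm{Top}$. We show by induction on $z$ that $R(z)$ and $B(z)$ are the total weights of the $\mathtt A$-mappings with apex $z$ that do and do not contain $z$, respectively. The formulas for the kernels follow, since each nonempty mapping has exactly one apex.

By induction, $W(x)$ is the total weight of the possible pieces $N_x$ of a good fork at $z$. So $P(z)$ is the total weight of the good forks at $z$. Those with no piece contribute $1$, and those with one piece contribute $\sum_xW(x)$. Lemma 2 now gives the claim for $B(z)$, and for $R(z)$ when $\mathtt A\ne\mathrm{Ilst}$.

For $\mathrm{Ilst}$, consider a nonempty mapping $N$ with apex $y$. If $y\notin N$, all its pairs are $\ll y$, so they are all $\ll z$ iff $y\le z$. If $y\in N$, they are all $\ll z$ iff $y\ll z$, that is, iff $y\le x$ for a (unique) $x\in ch(z)$. The two cases contribute $B^*(z)$ and $\sum_xR^*(x)$, and $N=\emptyset$ contributes $1$. This gives the claim for $R(z)$.

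For the time bound, process the pairs from the leaves upward, computing $P,B,B^*,R,R^*,W$ in this order at each pair. For $Z\in\{B,R\}$, obtain $Z^*$ from
$$Z'(u,v)=Z(u,v)+\sum_{v'\in ch(v)}Z'(u,v'),\qquad Z^*(u,v)=Z'(u,v)+\sum_{u'\in ch(u)}Z^*(u',v).$$
These sums take $O(nm)$ time in total. The remaining work takes $O(nmf)$ time, because $\sum_z|ch(z)|=(n-1)(m-1)$. $\square$

It remains to compute $P(z)$. Arrange the values $W(x)$, $x\in ch(z)$, as an $s\times t$ matrix $w$ whose rows and columns are the children of $z_1$ and $z_2$. Admissibility is symmetric in the two trees, so we may assume $t\le s$. Then $t\le d$. In the rest of this section, the weight of a matching is the product of its entries in $w$.

### 4.1 Mapping Kernels for Cyclically Ordered Trees

**Theorem 2.** *For each of the five classes $\mathtt A$, the kernels $\mathcal K^o_{\mathtt A}$ and $\mathcal K^b_{\mathtt A}$ can be computed in $O(nm)$ time, and $\mathcal K^c_{\mathtt A}$ and $\mathcal K^{cb}_{\mathtt A}$ in $O(nmd)$ time.*

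*Proof.* List a matching as $(i_1,j_1),\dots,(i_k,j_k)$ with $i_1<\dots<i_k$. It is admissible iff some allowed row order and some allowed column order list its members in the same way. Rotating or reversing the rows or the columns rotates or reverses the corresponding list. So the matching is admissible iff $(j_1,\dots,j_k)$ is

- increasing, for $\pi=o$;
- increasing or decreasing, for $\pi=b$;
- a rotation of an increasing sequence, for $\pi=c$;
- a rotation of an increasing or a decreasing sequence, for $\pi=cb$.

Let $\bar w$ be $w$ with its columns reversed, and let $e_k$ be the total weight of all matchings of size $k$. If $a_i$ and $b_j$ are the row and column sums of $w$, then
$$e_1=\sum_{i,j}w_{ij},\qquad e_2=\frac12\sum_{i,j}w_{ij}\,(e_1-a_i-b_j+w_{ij}).$$
Both take $O(st)$ time.

*Ordered.* Let $I_{ij}$ be the total weight of the increasing matchings in the first $i$ rows and $j$ columns. Such a matching misses row $i$, misses column $j$, or contains $(i,j)$. Hence
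$$I_{ij}=I_{i-1,j}+I_{i,j-1}+(w_{ij}-1)\,I_{i-1,j-1},\qquad I_{i0}=I_{0j}=1.$$
This gives $P(z)=I(w):=I_{st}$ in $O(st)$ time.

*Biordered.* A sequence is both increasing and decreasing iff $k\le1$. So
$$P(z)=I(w)+I(\bar w)-1-e_1.$$

*Cyclic-ordered.* Classify the nonempty matchings by $q=j_1$. Those that are admissible and have $j_1=q$ are exactly those that use column $q$ and are increasing for the column order $q,\dots,t,1,\dots,q-1$. Let $w^q$ be $w$ with this column order, and let $w^q_-$ be $w^q$ without its first column. Then
$$P(z)=C(w):=1+\sum_{q=1}^t\bigl(I(w^q)-I(w^q_-)\bigr),$$
which takes $O(st^2)$ time.

*Cyclic-biordered.* For $k\ge2$, a rotation of an increasing sequence has one descent when read cyclically, and a rotation of a decreasing sequence has $k-1$. So no sequence with $k\ge3$ is of both kinds, while every sequence with $k\le2$ is. Hence
$$P(z)=C(w)+C(\bar w)-1-e_1-e_2.$$

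Apply Theorem 1 with $f=1$ in the first two cases and $f=d$ in the last two. $\square$

### 4.2 Mapping Kernels for Unordered Trees

**Theorem 3.** *For each of the five classes $\mathtt A$, the kernel $\mathcal K^u_{\mathtt A}$ can be computed in $O(nm2^d)$ time. In particular, $O(nm)$ time suffices if either tree has bounded degree.*

*Proof.* Every matching is admissible. For $J\subseteq\{1,\dots,t\}$, let $U_i(J)$ be the total weight of the matchings within the first $i$ rows and the columns in $J$. Row $i$ is either unused or matched to one column, so
$$U_i(J)=U_{i-1}(J)+\sum_{j\in J}w_{ij}\,U_{i-1}(J\setminus\{j\}),\qquad U_0(J)=1.$$
This gives $P(z)=U_s(\{1,\dots,t\})$ in $O(st2^t)$ time. Apply Theorem 1 with $f=2^d$. $\square$

Since $d\le dD$ and $2^d=O(D^D)$, Theorems 2 and 3 imply all the time bounds of [1, Theorems 2 and 3].

### 4.3 Comparison with the Original Statements

The following two remarks are not used in the proofs.

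**Remark 1 (The recurrences).** The theorems of [1] also assert that the recurrences printed there compute the kernels. That assertion is false, so we have proved the time bounds with different recurrences.

For example, let both trees consist of a root and two leaves, and let $\sigma\equiv1$. For $\pi\ne o$ there are $1+4+2=7$ nonempty top-down mappings. The forest recurrence of [1] returns $5$ on two lists of two leaves. So [1, Fig. 2] returns $1+4\cdot5=21$ for $\pi\in\{b,c\}$, and [1, Fig. 3] returns $1+2\cdot5=11$ for $\pi=u$.

**Remark 2 (The definition).** For $\pi\in\{b,c,cb\}$, Definition 2 of [1] expresses the order condition through triples or quadruples of mapped *siblings*. For $\mathrm{Top}$ and $\mathrm{LcaSg}$, all branching occurs at mapped siblings, and this agrees with our definition. For the other classes, a literal reading would leave mapped nodes that are not siblings unconstrained, whereas the recurrences of [1] keep whole child subtrees in order.

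The literal reading cannot be intended, because it makes the $\mathrm{Lca}$ kernel #P-hard when labels are unrestricted and $\sigma$ may vanish. To see this, take a bipartite graph with edge set $E$ and use the trees of [1, Theorem 4]. The root of $T_i$ has a child for each vertex on side $i$, and that child has a leaf labeled $e$ for each incident edge $e$. Give the two roots a common new label and every other inner node a label of its own. Let $\sigma$ be $1$ on equal labels and $0$ otherwise.

The nonempty unordered $\mathrm{Lca}$-mappings of nonzero weight are the $|E|$ single pairs of equally labeled leaves, and the sets consisting of $\rho$ and the leaf pairs of a matching of the graph. None of them maps two siblings, so the literal condition excludes none. The kernel would thus be $|E|$ plus the number of matchings, and counting the matchings of a bipartite graph is #P-complete [9].

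## 5 Conclusion

Splitting a mapping at its apex reduces the five kernels to a single sum over matchings of children. For the mappings of Definition 2 and with unit-cost arithmetic, this gives $O(nm)$ time for ordered and biordered trees, $O(nmd)$ time for cyclic-ordered and cyclic-biordered trees, and $O(nm2^d)$ time for unordered trees.

By Theorem 1, a faster way to evaluate that sum would speed up all five kernels at once. We leave open whether the cyclic sum $C(w)$ can be computed in $O(st)$ time, which would give $O(nm)$ time for all cyclically ordered trees.
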